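# A Cube-Root Law for Active Fine-Tuning with Subsampled Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask: *What does it cost to select fine-tuning data for a few sampled targets at a time?* Information-based transductive learning (ITL) is run in this way, and Hübotter et al. (2024a) left a tight analysis of it open. For Gaussian targets and unit-norm data, we determine the risk of ITL with one target per round up to universal constants, for every spectrum and every budget. ITL performs as if it divided its effort by the *cube roots* of the target eigenvalues, whereas the best design uses their square roots. For eigenvalues $j^{-\alpha}$ with $2<\alpha<3$, this turns the rate $1/n$ into $n^{-\alpha/3}$, and no choice of subsample sizes gives ITL a better exponent. Every rule that is greedy for its subsample needs order $n^{3-\alpha}$ targets per round to recover $1/n$, and this threshold is sharp. Over arbitrary sample spaces, the worst-case rate with one target per round is exactly $1/\sqrt n$.

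## 1 Introduction

Active fine-tuning selects training points from a sample space $\mathcal S$ in order to predict well on a target space $\mathcal A$. Hübotter et al. (2024a) propose ITL, which selects the point most informative about the targets. For $\mathcal S\subseteq\mathcal A$, they bound the reducible posterior variance after $n$ rounds by $O(\gamma_n/\sqrt n)$, where $\gamma_n$ is the maximum information gain.

One might expect much more. When the signal-to-noise ratio is bounded, greedy variance reduction on the *whole* target space is within a constant factor of the best design (Mussmann, 2026), and the best design often has risk $O(1/n)$.

**Stochastic target spaces.** The experiments of Hübotter et al. do not use the whole target space. Each round draws a small random subsample of targets, three or ten, and optimizes for those. Their Appendix F argues that convergence survives because every target is drawn often enough, and it leaves a tighter analysis open. We study that problem:

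> *How close to the best design can a rule come if it serves only its current subsample?*

The subsampled variance objective is an unbiased estimate of the full one, but its maximizer is biased. Each target has a component that it shares with no other target, and a greedy rule spends most of each label on that component. We show that this changes the exponent of the learning curve.

**Contributions**

- We characterize the risk of subsampled ITL by a cube-root law, with a lower bound that holds for all subsample sizes (Theorem 3.1).
- We prove a lower bound for all rules that are greedy for their subsample (Theorem 3.2). It gives a sharp threshold on the number of targets per round (Section 4).
- We show that, for dimension-free bounds on subsampled ITL, the exponent $1/2$ is attainable and cannot be improved (Theorem 3.3).

## 2 Preliminaries

We use the linear model of Hübotter et al. (2024a, Section 4) and identify points with their embeddings in $\mathbb R^p$. Thus $f(x)=\beta^\top x$ with $\beta\sim\mathcal N(0,I)$. We allow $p=\infty$, in which case $f$ is the Gaussian process on $\ell^2$ with the linear kernel. Observations $y_z$ carry independent Gaussian noise of variance one. After selecting $z_1,\dots,z_t\in\mathcal S$, the posterior variance is
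$$\sigma_t^2(x)=x^\top\Sigma_tx,\qquad \Sigma_t=\Big(I+\sum_{i\le t}z_iz_i^\top\Big)^{-1}.$$
The irreducible uncertainty $\eta^2_{\mathcal S}(x)$ is the squared distance from $x$ to the span of $\mathcal S$. For a target distribution $P$, the *risk* is
$$R_t=\mathbb E\big[\sigma_t^2(x)-\eta_{\mathcal S}^2(x)\big].$$
The expectation is over the run of the rule and an independent $x\sim P$. We write $R_n^\star$ for the infimal risk of an $n$-point design. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise.

**Decision rules.** Given data $\mathcal D_t$, the next round draws $K$ fresh targets $X=[x_1,\dots,x_K]$ from $P$ and selects $z_{t+1}\in\mathcal S$.

- *ITL* maximizes $\mathrm I(f_X;y_z\mid\mathcal D_t)$.
- *Stabilized ITL* maximizes $\mathrm I(y_X;y_z\mid\mathcal D_t)$. This is the objective implemented by Hübotter et al. (2024a, Appendix H.1).
- *VTL* minimizes $\sum_k\sigma_{t+1}^2(x_k)$ (Yu et al., 2006; Hübotter et al., 2024b).

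For $K=1$ the three rules coincide.

We call a rule *admissible* if, in every round, no other point of $\mathcal S$ would leave a posterior covariance of $f_X$ that is different and smaller in the Loewner order. All three rules are admissible (Appendix A.1). Otherwise an admissible rule is unrestricted: it may use the past and may know $P$.

## 3 Main Results on Stochastic Target Spaces

### 3.1 Gaussian Target Setting

Let $\mathcal S$ be the unit sphere, so that every normalized embedding is available and $\eta_{\mathcal S}=0$. Let $P=\mathcal N(0,C)$, where $C$ has eigenvalues $c_1\ge c_2\ge\dots>0$ and finite trace. Define
$$N(T)=\sum_j\min\{c_jT,\,(c_jT)^{1/3}\},\qquad V(T)=\sum_jc_j\min\{1,\,(c_jT)^{-1/3}\}.$$
Let $T_n$ solve $N(T_n)=n$, and put $V_n=V(T_n)$. One can read $V_n$ as the risk of spending $(c_jT_n)^{1/3}$ labels on each leading eigendirection.

**Theorem 3.1 (Cube-root law for ITL).** *For every $C$:*

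*(a) ITL with $K=1$ satisfies $R_n\asymp V_n$ for all $n\ge1$.*

*(b) ITL with arbitrary subsample sizes, which may change between rounds, satisfies*
$$\frac1n\sum_{t=0}^{n-1}R_t\gtrsim V_n\quad\text{for all }n\ge1,\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{R_n}{V_n}\gtrsim1.$$

The following heuristic explains the exponent. Given a target $x$, the selected point is proportional to $B^{-1}x$, where $B=I+\Sigma^{-1}$. If $B$ were diagonal, $B_{jj}$ would grow at a rate proportional to $c_j/B_{jj}^2$, which gives $B_{jj}\propto c_j^{1/3}$. In fact $B$ is random and does not commute with $C$. The proof is in Appendices A.2 and A.3.

**Beyond ITL.** Changing the objective does not help unless the subsample is large. The next lower bound also covers greedy batch selection, where one subsample serves a batch of $b$ points.

**Theorem 3.2 (Size of the subsample).**

*(a) Let $K\le n$ and $p\ge9n$, and let an admissible rule keep each subsample for $b$ consecutive rounds. For any $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $x$,*
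$$\sigma_n^2(x)\gtrsim\|x\|^2\Big(\frac{\delta\,c_{9n}}{b^2K\operatorname{tr}C}\Big)^{1/3}.$$

*(b) For every $K$ and $n$, VTL with a fresh subsample in each round satisfies*
$$R_n\lesssim\min\Big\{V_n,\;R_n^\star+n\sqrt{R_n^\star/(KT_n)}\Big\}.$$

We prove Theorem 3.2 in Appendix A.4.

### 3.2 Worst-Case Setting

Now let $\mathcal S$ be any finite subset of the unit ball, and let $P$ have finite support $\mathcal A$. Write $\bar x$ for the projection of $x$ onto the span of $\mathcal S$. We measure the difficulty of an instance by its transductive design value (cf. Fiez et al., 2019),
$$D=\inf_\xi\max_{x\in\mathcal A}\bar x^\top M_\xi^{-1}\bar x,\qquad M_\xi=\sum_{z\in\mathcal S}\xi(z)zz^\top.$$
Here $\xi$ ranges over positive probability weights, and the inverse is taken on the span of $\mathcal S$.

**Theorem 3.3 (Worst-case rate).**

*(a) Every instance has $R_n^\star\le2D/n$, and ITL with $K=1$ has $R_n\le\sqrt2\,D/\sqrt n$.*

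*(b) For every $n$, there is an instance with $D\le1$ on which ITL with $K=1$ has $R_n\ge0.4/\sqrt n$.*

*(c) For every $n$ and $K\ge2$, there is an instance with $D\le1$ on which ITL has $R_n\ge1/32$.*

With one target per round, a bound of order $1/\sqrt n$ therefore holds for the risk without $\gamma_n$ and without $\mathcal S\subseteq\mathcal A$. Its exponent is optimal. With two or more targets, no vanishing bound in terms of $D$ and $n$ exists. We prove Theorem 3.3 in Appendix A.5.

## 4 Scaling Laws for Few-Shot Fine-Tuning

Embeddings are commonly modeled as Gaussian with a power-law spectrum (e.g., Lin et al., 2024). We return to Section 3.1 with $c_j=j^{-\alpha}$, $\alpha>1$, and $9n\le p\le\infty$. Constants in statements about this spectrum may depend on $\alpha$.

**Corollary 4.1.** *The risks have the following exact orders.*

| | $1<\alpha<\frac32$ | $\frac32<\alpha<2$ | $2<\alpha<3$ | $\alpha>3$ |
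|---|---|---|---|---|
| Best design | $n^{1-\alpha}$ | $n^{1-\alpha}$ | $n^{-1}$ | $n^{-1}$ |
| ITL, $K=1$ | $n^{1-\alpha}$ | $n^{-\alpha/3}$ | $n^{-\alpha/3}$ | $n^{-1}$ |

*Cosine-similarity retrieval, which selects $x/\|x\|$ for a fresh target $x$, has $R_n\gtrsim n^{-(\alpha-1)/\alpha}$.*

ITL has a strictly better exponent than retrieval in every column, which agrees with the ordering observed by Hübotter et al. It is nevertheless polynomially suboptimal for $3/2<\alpha<3$. At $\alpha=2$ its risk has order $n^{-2/3}$, while the best design has risk $O(\log^2n/n)$.

**How many targets per round are needed?** Let $2<\alpha<3$. For $K\le n$, Theorem 3.2(a) shows that every admissible rule has
$$R_n\gtrsim(b^2K)^{-1/3}\,n^{-\alpha/3}.$$
In particular, stabilized ITL with fixed $K$ and $b$ cannot beat the exponent $\alpha/3$. For $b=1$, the rate $1/n$ requires $K\gtrsim n^{3-\alpha}$.

Conversely, Theorem 3.2(b) gives $R_n\lesssim1/n+\sqrt{n^{1-\alpha}/K}$ for VTL, so $K\ge n^{3-\alpha}$ suffices. The threshold for admissible rules is therefore
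$$K\asymp n^{3-\alpha}.$$
For ITL itself, Theorem 3.1(b) shows that no schedule of subsample sizes yields the rate $1/n$.

**Remembering targets.** The sampled targets do contain enough information to find a good design.

**Proposition 4.2.** *In the Gaussian target setting, draw $8k$ targets and select $k$ points minimizing their total posterior variance. For every $C$, the resulting risk is $\lesssim R_k^\star$.*

A learner that sees one target per round can thus store targets for $8k$ rounds and then label for $k$ rounds. It attains the first row of the table with the same numbers of targets and labels that give ITL the second row. Corollary 4.1 and Proposition 4.2 are proved in Appendix A.6.

**Finite spaces.** The gap persists for finite $\mathcal S$ and $\mathcal A$. Fix $n$, $p<\infty$ and $K=1$. Replace the sphere by increasingly fine nets, and the targets by finite quantizations converging almost surely and in $L^2$. The objective is continuous, and its maximizer on the sphere is unique up to sign (Lemma A.1). By induction each $\Sigma_t$ converges almost surely, so the risks converge.

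## 5 Related Work

**Transductive active learning.** Directed information gain goes back to MacKay (1992). Hübotter et al. (2024b, 2025) extend the $\gamma_n/\sqrt n$ bound to VTL and to test-time fine-tuning under a submodularity assumption. Huang et al. (2026) propose stochastic target spaces for large protein libraries. We know of no earlier lower bound for subsampled targets.

**Greedy experimental design.** The closest result is that of Mussmann (2026). Greedy variance reduction on the full objective has risk at most $h+1.582$ times the optimum, where $h$ is the largest initial leverage, and the linear dependence on $h$ is necessary. All our instances have $h\le1$, so that guarantee does not survive subsampling. Mussmann's hard instance, like Theorem 3.3(b), sets coordinate vectors against Hadamard rows, a device from weighing designs (Hotelling, 1944). Square-root allocation is classical (Neyman, 1934), and the bound $2D/n$ is a standard greedy argument.

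**Stochastic greedy methods.** Conditional-gradient methods can fail when given unbiased gradients from small batches (Hassani et al., 2017), and averaging over past samples repairs them (Mokhtari et al., 2020). Our mechanism is of the same kind, but here the rule still converges and its rate can be identified. Our trace potentials are related to the generalized elliptical potentials of Carpentier et al. (2020).

## 6 Limitations

**Model.** Embeddings are fixed, the noise variance is one, and rules condition on all earlier points. We do not model the retraining of a network between batches.

**Intermediate subsample sizes.** For exact and stabilized ITL with $K\ge2$ we prove only lower bounds. For $2<\alpha<3$, the two parts of Theorem 3.2 match at constant $K$ and at the threshold, but not between them. For $3/2<\alpha<2$, they locate the threshold only between $n^{2\alpha-3}$ and $n$.

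## 7 Conclusion and Future Work

Subsampling the target space can change the scaling exponent of active fine-tuning. The optimal exponent is recovered by VTL with polynomially large subsamples, or by storing targets. It remains open how little memory suffices, and whether the cube-root law is visible in fine-tuned networks.

# Appendices

## A Proofs

Standard facts (F1)–(F4) are collected in Appendix A.7.

### A.1 Definitions and the Form of the Selected Point

Except in Appendix A.5, we work in the Gaussian target setting, and $e_j$ is the $j$th eigenvector of $C$. We write $X=C^{1/2}G$, where $G$ has independent standard normal entries. Put
$$B_t=2I+\sum_{i\le t}z_iz_i^\top,\qquad H_t=\Sigma_tB_t^{-1},\qquad r_t=\mathbb E\operatorname{tr}(CB_t^{-1}).$$
We drop the index $t$ when it is fixed. The operators $B,\Sigma,H$ commute, and
$$\Sigma+I=\Sigma B,\qquad B^{-1}\preceq\Sigma\preceq2B^{-1},\qquad B^{-2}\preceq H\preceq2B^{-2}.\tag{1}$$
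In particular, $r_t\le R_t\le2r_t$. For $\lambda\ge1$, termwise comparison gives
$$\lambda^{1/3}N(T)\le N(\lambda T)\le\lambda N(T),\qquad\lambda^{-1/3}V(T)\le V(\lambda T)\le V(T).\tag{2}$$
Hence $T_m\ge T_n/8$ and $V_m\le2V_n$ whenever $m\ge n/2$.

Observing $z$ lowers the covariance of $f_X$ by $vv^\top$, where $v=X^\top\Sigma z/\sqrt{1+z^\top\Sigma z}$. Another point dominates $z$ exactly when its vector $v'$ is nonzero and $v=\theta v'$ with $|\theta|<1$. ITL, stabilized ITL and VTL maximize
$$v^\top(X^\top\Sigma X)^+v,\qquad v^\top(I+X^\top\Sigma X)^{-1}v,\qquad\|v\|^2,$$
respectively. Each is strictly increasing along feasible rays, so the rules are admissible.

**Lemma A.1.** *An admissible rule selects $z=B^{-1}Xa/\|B^{-1}Xa\|$ for some unit vector $a\in\mathbb R^K$. For VTL, $a$ is a top eigenvector of $X^\top HX$. For ITL,*
$$z^\top Bz\le4\,\frac{x_1^\top B^{-1}x_1}{\|B^{-1}x_1\|^2}.\tag{3}$$

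*Proof.* Let $u$ be the normalization of $(\Sigma+I)^{1/2}z$. The map $z\mapsto u$ is a bijection of the sphere, and $v=X^\top H^{1/2}u$.

Suppose $u$ is outside the range of $H^{1/2}X$. Then its normalized projection onto that range gives a dominating point. If the projection is zero, any unit vector in the range does. So an admissible rule has $u\propto H^{1/2}Xa$, that is, $z\propto(\Sigma+I)^{-1}\Sigma Xa=B^{-1}Xa$.

VTL maximizes $\|X^\top H^{1/2}u\|$, which gives the eigenvector claim.

ITL maximizes $(x^\top H^{1/2}u)^2/x^\top\Sigma x$ jointly over $u$ and $x\in\operatorname{span}X$. It therefore selects $z\propto B^{-1}x$ for an $x$ maximizing $x^\top Hx/x^\top\Sigma x$. For any $x\neq0$ and $w=B^{-1}x/\|B^{-1}x\|$, (1) gives
$$\frac1{2\,w^\top Bw}\le\frac{x^\top Hx}{x^\top\Sigma x}=\frac{w^\top\Sigma Bw}{w^\top\Sigma B^2w}\le\frac2{w^\top Bw}.$$
Comparing the maximizer with $x_1$ proves (3). ∎

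### A.2 Proof of the Upper Bound in Theorem 3.1

We analyze VTL with any $K$, which includes ITL with $K=1$. Define
$$\ell_j(t)=\mathbb E(B_t^{-1})_{jj},\quad s_j(t)=\mathbb E(B_t^{-2})_{jj},\quad Z_t=\sum_jc_js_j(t),\quad L_t=\mathbb E\,\lambda_{\max}(X^\top H_tX).$$
Each $\ell_j$ is nonincreasing, $\ell_j(0)=1/2$, and $\ell_j^2\le s_j\le1/4$.

**Lemma A.2 (Progress in each direction).** *For all $j$ and $t$,*
$$\ell_j(t)-\ell_j(t+1)\ge\frac4{3\pi}\,\frac{c_js_j(t)^2}{L_t}.$$

*Proof.* Condition on the past. Let $\lambda=\lambda_{\max}(X^\top HX)$ and $\psi=C^{1/2}B^{-2}e_j$. The decrease of $(B^{-1})_{jj}$ is
$$\frac{(e_j^\top B^{-1}z)^2}{1+z^\top B^{-1}z}\overset{(i)}{\ge}\frac23\,\frac{(\psi^\top Ga)^2}{\|B^{-1}Xa\|^2}\overset{(ii)}{\ge}\frac23\,\frac{(\psi^\top Ga)^2}{\lambda},$$
where (i) uses Lemma A.1 and $B\succeq2I$; and (ii) uses $B^{-2}\preceq H$.

Express $\psi$ and $G$ in an eigenbasis of $C^{1/2}HC^{1/2}$, whose eigenvalues $h_i$ are positive. Then $X^\top HX=\sum_ih_ig_ig_i^\top$ with independent $g_i\sim\mathcal N(0,I_K)$.

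Let $a^{(i)}$ be a top unit eigenvector of this sum without its $i$th term, chosen independently of $g_i$. Adding the optimality inequalities of $a$ and $a^{(i)}$ gives $|g_i^\top a|\ge|g_i^\top a^{(i)}|$. Therefore $\mathbb E|g_i^\top a|\ge\sqrt{2/\pi}$.

Adding the $i$th term almost surely increases the top eigenvalue strictly, so $\lambda$ is simple by interlacing. Changing the signs of the $g_i$ thus preserves both $\lambda$ and $\pm a$. We obtain
$$\mathbb E\frac{(\psi^\top Ga)^2}\lambda\overset{(i)}{=}\sum_i\psi_i^2\,\mathbb E\frac{(g_i^\top a)^2}\lambda\overset{(ii)}{\ge}\frac2\pi\,\frac{\|\psi\|^2}{\mathbb E\lambda}\overset{(iii)}{\ge}\frac2\pi\,\frac{c_j\big((B^{-2})_{jj}\big)^2}{\mathbb E\lambda},$$
where (i) averages over the signs; (ii) is Cauchy–Schwarz; and (iii) uses $\|\psi\|\ge|e_j^\top\psi|$. Averaging over the past and applying Cauchy–Schwarz again finishes the proof. ∎

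**Lemma A.3 (Counting rounds).** *Fix a constant $\theta\ge2$. Suppose that $L_t\le\theta Z_t$ on a set $\mathcal T$ of $m\ge1$ rounds $t<n$. Then $r_n\lesssim V_m$, and $Z_t\lesssim m/T_m$ for some $t\in\mathcal T$. The constants depend only on $\theta$.*

*Proof.* Put $\kappa=4/(3\pi\theta)$ and $q_j(t)=c_js_j(t)/Z_t$, so that $\sum_jq_j(t)=1$. For $t\in\mathcal T$, Lemma A.2, convexity and $s_j\ge\ell_j^2$ give
$$\ell_j(t)-\ell_j(t+1)\ge\kappa\,q_j(t)^2Z_t/c_j,\tag{4}$$
$$\ell_j(t+1)^{-1}-\ell_j(t)^{-1}\ge\kappa\,q_j(t),\tag{5}$$
$$\ell_j(t+1)^{-3}-\ell_j(t)^{-3}\ge3\kappa\,c_j/Z_t.\tag{6}$$
Let $T=(\kappa/6)^3T_m$, $\nu_j=\min\{c_jT,(c_jT)^{1/3}\}$, and $\mathcal H=\{t\in\mathcal T:Z_t\ge m/T\}$. We claim that
$$\sum_{t\in\mathcal H}q_j(t)\le3\nu_j/\kappa.\tag{7}$$
If $c_jT\le1$, this follows from $q_j(t)\le c_jT/(4m)$.

Otherwise $\nu_j>1$ and $c_jT=\nu_j^3$. Traverse $\mathcal H$ in order until the partial sum first reaches $\nu_j$. If it never does, (7) holds. The traversed rounds contribute at most $\nu_j+1\le2\nu_j$, and after them $\ell_j\le1/(\kappa\nu_j)$ by (5). Summing (4) over the remaining rounds of $\mathcal H$ gives $\sum q_j(t)^2\le\nu_j^2/(\kappa^2m)$. By Cauchy–Schwarz, those rounds contribute at most $\nu_j/\kappa$. This proves (7).

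Summing (7) over $j$ and using (2) gives $|\mathcal H|\le3N(T)/\kappa\le m/2$. So at least $m/2$ rounds of $\mathcal T$ have $Z_t<m/T$. Summing (6) over them gives $\ell_j(n)^{-3}\ge8+\frac32\kappa c_jT$. Hence $r_n=\sum_jc_j\ell_j(n)\lesssim V_m$. ∎

For $K=1$, (1) gives $L_t\le2Z_t$ in every round. Lemma A.3 with $m=n$ yields $R_n\lesssim V_n$.

### A.3 Proof of the Lower Bounds in Theorem 3.1

We use the potential $\Psi_n=\mathbb E\operatorname{tr}(B_n^2-4I)$. A small risk requires a large potential, and ITL increases the potential slowly.

**Lemma A.4.** *For every rule and every $T>0$, we have $r_n+\Psi_n/T\ge V(T)/3$.*

*Proof.* Let $d_j=(B_n)_{jj}\ge2$. By (F1), the left side is at least $\mathbb E\sum_j[c_j/d_j+(d_j^2-4)/T]$. If $d_j\le3\max\{1,(c_jT)^{1/3}\}$, the first summand is at least a third of the $j$th term of $V(T)$. Otherwise the second summand is at least $(c_jT)^{2/3}/T=c_j(c_jT)^{-1/3}$. ∎

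**Lemma A.5.** *For ITL with any subsample size and any $0\le t<n$, we have $\Psi_{t+1}-\Psi_t\lesssim(T_n/n)\,r_t$.*

*Proof.* Condition on the past, and put $T=T_n$ and $r=\operatorname{tr}(CB^{-1})$. The trace increases by $2z^\top Bz+1\le\frac52z^\top Bz$, so it suffices to show $\mathbb E\,z^\top Bz\lesssim Tr/n$. Write $\nu(c)=\min\{cT,(cT)^{1/3}\}$.

*Case 1: $\nu(c_1)>n/16$.* Then $c_1T>(n/16)^3$. Since $\|B\|\le2n$, we have $r\ge c_1/(2n)$. Hence $z^\top Bz\le2n\lesssim Tr/n$.

*Case 2: $\nu(c_1)\le n/16$.* Then $p\ge16$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $C^{1/2}B^{-2}C^{1/2}$, padded with zeros if $p<\infty$. Let $\Pi$ project onto the complement of its top four eigenvectors, and put $C'=C^{1/2}\Pi C^{1/2}$. By (F1), the eigenvalues of $C'$ satisfy $c_j'\ge c_{j+4}$. Thus
$$\sum_j\nu(c_j')\ge n-4\nu(c_1)\ge3n/4.$$

Let $d_j$ be the diagonal entries of $B$ in an eigenbasis of $C'$. Since $\sum_j(d_j-2)\le n$, the indices with $d_j-2>2\nu(c_j')$ contribute at most $n/2$ to the sum above. Every other index has $d_j\le4\max\{1,(c_j'T)^{1/3}\}$, and hence $c_j'T/d_j^2\ge\nu(c_j')/16$. By (F1),
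$$\sum_{i\ge5}\mu_i=\operatorname{tr}(C'B^{-2})\ge\sum_j\frac{c_j'}{d_j^2}\ge\frac n{64T}.$$

Grouping coordinates in fives gives $\|B^{-1}x_1\|^2\ge\sum_{k\ge1}\mu_{5k}Y_k$ with $Y_k\sim\chi_5^2$. The total weight satisfies
$$\bar\mu=\sum_k\mu_{5k}\ge\frac15\sum_{i\ge5}\mu_i\ge\frac n{320T}.$$
Jensen's inequality and (F2) give $\mathbb E\|B^{-1}x_1\|^{-4}\le1/(3\bar\mu^2)$ and $\mathbb E(x_1^\top B^{-1}x_1)^2\le3r^2$. By (3) and Cauchy–Schwarz, $\mathbb E\,z^\top Bz\le4r/\bar\mu\le1280\,Tr/n$. ∎

*Proof of Theorem 3.1.* Sum Lemma A.5 over $t<n$ and apply Lemma A.4 with $T=T_n$. This gives $V_n\lesssim r_n+\frac1n\sum_{t<n}r_t$. Since $r_t$ is nonincreasing, the first claim of (b) follows.

For the remaining claims, apply Lemma A.5 to each round with its own horizon:
$$\Psi_n\lesssim\sum_{t=1}^n\frac{T_t}t\,r_{t-1}.\tag{8}$$
For $t\le n$, (2) gives $T_n/T_t\ge n/t$ and then $T_tV_t\le(t/n)^{2/3}T_nV_n$. Consequently,
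$$\sum_{t=1}^n\frac{T_tV_t}t\le\frac32T_nV_n,\qquad T_nV_n\to\infty.\tag{9}$$

For $K=1$, the upper bound gives $r_{t-1}\lesssim V_t$; for $t=1$, use $V_1=\operatorname{tr}C$. By (8) and (9), $\Psi_n\le\theta'T_nV_n$ for a universal $\theta'$. Lemma A.4 with $T=\lambda T_n$ yields
$$r_n\ge\big(\tfrac13\lambda^{-1/3}-\theta'/\lambda\big)V_n.$$
A sufficiently large constant $\lambda$ completes the proof of (a).

Finally, allow arbitrary subsample sizes and suppose that $r_t\le\epsilon V_t$ for all large $t$. Then (8) and (9) give $\Psi_n\lesssim\epsilon T_nV_n$ for all large $n$. Lemma A.4 with $T=T_n$ forces $\epsilon\gtrsim1$, which completes (b). ∎

### A.4 Proof of Theorem 3.2

*Part (a).* Fix a round $t<n$. Let $\Pi$ project onto the orthogonal complement of the points selected before the current subsample was drawn. By Lemma A.1, $z\propto B^{-1}x$ with $x=Xa$ and $\|a\|=1$.

At most $b-1$ points have been selected since the draw, so $\|B\Pi x\|\le(b+1)\|\Pi x\|$. Therefore
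$$\|\Pi x\|^2=\langle B^{-1}x,B\Pi x\rangle\le(b+1)\,\|B^{-1}x\|\,\|\Pi x\|.$$
By (F1), $C^{1/2}\Pi C^{1/2}$ has at least $8n$ eigenvalues of size at least $c_{9n}$. Since $X$ is independent of $\Pi$, we have $X^\top\Pi X\succeq c_{9n}G_0^\top G_0$ for a standard Gaussian $8n\times K$ matrix $G_0$. Whatever $a$ the rule chooses,
$$\|Bz\|^2=\frac{\|x\|^2}{\|B^{-1}x\|^2}\le\frac{(b+1)^2\,\|X\|_F^2}{c_{9n}\,s_{\min}(G_0)^2}.$$
Cauchy–Schwarz, (F2) and (F3) give $\mathbb E\|Bz\|^2\lesssim b^2K\operatorname{tr}C/(nc_{9n})$.

In this round, $\operatorname{tr}(B^3-8I)$ increases by $3\|Bz\|^2+3z^\top Bz+1\le5\|Bz\|^2$. Summing over rounds,
$$\mathbb E\|B_n\|^3\le8+\mathbb E\operatorname{tr}(B_n^3-8I)\lesssim b^2K\operatorname{tr}C/c_{9n}.$$
The claim follows from Markov's inequality and $\sigma_n^2(x)\ge\|x\|^2/\|B_n\|$. ∎

*Part (b).* Let $Q_t=C^{1/2}H_tC^{1/2}$ and $\omega_t=\mathbb E\|Q_t\|$. Keeping only the largest $h_i$ in $\sum_ih_ig_ig_i^\top$ shows that $L_t\ge K\omega_t$.

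With $u$ as in Lemma A.1, put $w=C^{1/2}H^{1/2}u$. This vector lies in the image of the unit ball under $Q^{1/2}$. The decrease of $\operatorname{tr}(C\Sigma)$ is $\|w\|^2$, while $\lambda_{\max}(X^\top HX)=\|G^\top w\|^2$. By (F4) and $\mathbb E\operatorname{tr}Q_t\le2Z_t$, there is a universal $\theta\ge2$ with
$$L_t\le2K(R_t-R_{t+1})+\tfrac12\theta Z_t.\tag{10}$$

Next, take any $n$-point design, with precision $\Lambda=I+M$ and $\operatorname{tr}M=n$. Then
$$\big(\operatorname{tr}C\Sigma\big)^2\overset{(i)}{\le}\operatorname{tr}(C\Lambda^{-1})\operatorname{tr}(\Sigma C\Sigma\Lambda)\overset{(ii)}{\le}\operatorname{tr}(C\Lambda^{-1})\big(\operatorname{tr}C\Sigma+2n\|Q\|\big),$$
where (i) is Cauchy–Schwarz; and (ii) uses $\Sigma^2\preceq\Sigma$ and $\Sigma^2\preceq2H$. Taking expectations and the infimum over designs gives $R_t^2\le R_n^\star(R_t+2n\omega_t)$.

Theorem 3.1(a) implies $R_n^\star\lesssim V_n$, so the claim holds whenever $R_n\le32R_n^\star$. Assume otherwise. Then $R_t^2\le4nR_n^\star\omega_t$ for all $t<n$. In a round with $L_t>\theta Z_t$, (10) gives $R_t-R_{t+1}\ge\omega_t/4$, so $1/R_t$ increases by at least $1/(16nR_n^\star)$. Since $R_n>32R_n^\star$, there are fewer than $n/2$ such rounds.

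Lemma A.3 applies to the other rounds. It gives $R_n\lesssim V_n$, and also a round with $K\omega_t\le L_t\le\theta Z_t\lesssim n/T_n$. For that round,
$$R_n^2\le R_t^2\le4nR_n^\star\omega_t\lesssim n^2R_n^\star/(KT_n).\qquad∎$$

### A.5 Proof of Theorem 3.3

*Part (a).* Replacing each $x$ by $\bar x$ changes neither the reducible variance nor the choice made for $K=1$. We may therefore assume that $\mathcal S$ spans the space. Fix $D'>D$ and $M=M_\xi$ with $x^\top M^{-1}x\le D'$ on $\mathcal A$. Note that $\operatorname{tr}M\le1$ and $1+z^\top\Sigma z\le2$.

Let $C=\mathbb Exx^\top$, and first select points greedily for $R=\operatorname{tr}(C\Sigma)$. Averaging over $z\sim\xi$ shows that each step gains at least $\frac12\operatorname{tr}(\Sigma C\Sigma M)$, which is at least $R^2/(2D')$ by Cauchy–Schwarz. Hence $R_n^\star\le2D'/n$.

Now let ITL select $z$ for a fresh target $x$. Then
$$\frac{\sigma_t^4(x)}{2D'}\overset{(i)}{\le}\frac{x^\top\Sigma_tM\Sigma_tx}2\overset{(ii)}{\le}\frac{(x^\top\Sigma_tz)^2}{1+z^\top\Sigma_tz}\overset{(iii)}{\le}D'\operatorname{tr}\big(M(\Sigma_t-\Sigma_{t+1})\big),$$
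where (i) and (iii) use $xx^\top\preceq D'M$; and (ii) bounds an average over $\xi$ by the maximum. Summing over rounds and taking expectations gives $nR_n^2\le\sum_{t<n}R_t^2\le2D'^2$. Let $D'\downarrow D$.

*Part (b).* Choose a power of two $d$ with $\sqrt n<d\le2\sqrt n$. Let $P$ be uniform on $\mathcal A=\{e_i/\sqrt d:i\le d\}$. Let $\mathcal S$ consist of $\mathcal A$ and the normalized rows of a $d\times d$ Hadamard matrix. Weights approaching the uniform distribution on these rows give $M_\xi\to I/d$, so $D\le1$.

Suppose $\Sigma$ is diagonal and the target is $e_i/\sqrt d$. Both the point $e_i/\sqrt d$ and each Hadamard row have squared covariance $(\Sigma_{ii}/d)^2$ with the target. All other points have covariance zero. The observation variance is $1+\Sigma_{ii}/d$ for $e_i/\sqrt d$, and the strictly larger $1+\operatorname{tr}\Sigma/d$ for a Hadamard row. So ITL selects $e_i/\sqrt d$, and $\Sigma$ stays diagonal.

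If target $i$ has been drawn $n_i$ times, Jensen's inequality bounds the average variance by
$$\frac1{d^2}\sum_i\frac1{1+n_i/d}\ge\frac1{d+n/d}\ge\frac{0.4}{\sqrt n}.$$

*Part (c).* Let $d=(Kn)^2$ and $\mathcal S=\{e_0/2,e_1,\dots,e_d\}$. Let $P$ be uniform on the points $x_i=(e_0+e_i/\sqrt d)/4$ for $1\le i\le d$. Put weight $1/2$ on $e_0/2$ and spread the rest evenly. This gives $D\le10/16$.

With probability at least $1/2$, all $Kn$ sampled targets are distinct. We show by induction that, on this event, ITL always selects some $e_i$ with $x_i$ in the current subsample. By the induction hypothesis, $\Sigma$ is diagonal and the coordinates of the current subsample are unobserved.

ITL maximizes the largest squared correlation between $y_z$ and a linear combination of $f_X$. For two current targets $x_i,x_j$, the squared correlation between $y_{e_i}$ and $f(x_i)-f(x_j)$ is $1/4$. The squared correlation between $y_{e_0/2}$ and any linear function of $\beta$ is at most $1/5$. Coordinates outside the subsample score zero. This completes the induction.

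On this event $\beta_0$ is never observed, so every target has variance at least $1/16$. Hence $R_n\ge1/32$. ∎

### A.6 Proofs for Section 4

*Proof of Corollary 4.1.* For $\alpha<3$, summing the power law gives $N(n^\alpha)\asymp n$. By (2), $T_n\asymp n^\alpha$ and
$$V_n\asymp n^{-\alpha/3}\sum_{j\le n}j^{-2\alpha/3}+n^{1-\alpha}.$$
For $\alpha>3$, we get $T_n\asymp n^3$ and $V_n\asymp1/n$. Theorem 3.1(a) gives the second row.

Every design has $\Sigma_n\succeq I/(n+1)$, and $\Sigma_n$ also dominates a projection of corank at most $n$. By (F1),
$$R_n^\star\ge\max\Big\{\frac{c_1}{n+1},\ \sum_{j>n}c_j\Big\}.\tag{11}$$
Conversely, for each $j\le n$, sample $e_j$ exactly $\lfloor n\sqrt{c_j}/\sum_{i\le n}\sqrt{c_i}\rfloor$ times. This gives
$$R_n^\star\le\frac1n\Big(\sum_{j\le n}\sqrt{c_j}\Big)^2+\sum_{j>n}c_j,$$
which proves the first row and the bound stated for $\alpha=2$.

For retrieval, $\mathbb E\|x\|^{-4}\lesssim1$ by (F2), so Cauchy–Schwarz gives $\mathbb E(e_j^\top z)^2\lesssim c_j$. By (F1) and Jensen's inequality, $R_n\gtrsim\sum_jc_j/(1+nc_j)\gtrsim n^{1/\alpha-1}$. ∎

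*Proof of Proposition 4.2.* Let $X$ contain the $8k$ targets. Split $X=X'+X''$ and $C=C'+C''$ along the top $\min\{k,p\}$ eigendirections and their complement. Then
$$s^2C'\preceq X'X'^\top\preceq2XX^\top+2X''X''^\top,$$
where $s$ is the least singular value of a standard Gaussian $8k\times\min\{k,p\}$ matrix.

Let $\hat\Sigma$ be the posterior covariance of the selected design. Let $\Sigma^\circ$ be that of a fixed $k$-point design with risk at most $2R_k^\star$. Optimality on the sample and $\hat\Sigma\preceq I$ give
$$\operatorname{tr}(C\hat\Sigma)\le\operatorname{tr}C''+2s^{-2}\big[\operatorname{tr}(X^\top\Sigma^\circ X)+\|X''\|_F^2\big].$$
By (11), which holds for every spectrum, $\operatorname{tr}C''\le R_k^\star$. The bracket is therefore a nonnegative Gaussian quadratic form with mean at most $24kR_k^\star$. Cauchy–Schwarz, (F2) and (F3) finish the proof. ∎

### A.7 Useful Facts and Inequalities

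**(F1)** For a self-adjoint $B$, a unit vector $e$ and a convex function $F$, we have $e^\top F(B)e\ge F(e^\top Be)$. Subtracting a positive semidefinite operator of rank at most $k$ from $C$ leaves its $j$th eigenvalue at least $c_{j+k}$ (Weyl's inequality).

**(F2)** A nonnegative quadratic form $Y$ in centered Gaussian variables satisfies $\mathbb EY^2\le3(\mathbb EY)^2$. If $Y\sim\chi_5^2$, then $\mathbb EY^{-2}=1/3$.

**(F3)** For a standard Gaussian $(k+q)\times k$ matrix $G_0$ with $q\ge4$, and any $\tau\ge1$,
$$\mathbb P\Big(s_{\min}(G_0)^{-1}\ge\frac{e\sqrt{k+q}}{q+1}\,\tau\Big)\le\tau^{-q}$$
(Halko et al., 2011, Proposition 10.4). Taking $q=7k$ gives $\mathbb E\,s_{\min}(G_0)^{-4}\lesssim k^{-2}$. This bound persists when columns are deleted.

**(F4)** Let $G$ be standard Gaussian with $K$ columns, and let $E$ be a bounded set with Gaussian width $\mathrm w(E)$ and radius $\operatorname{rad}(E)$. For $\tau\ge1$, with probability at least $1-2e^{-\tau^2}$,
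$$\sup_{w\in E}\big|\|G^\top w\|-\sqrt K\|w\|\big|\lesssim\mathrm w(E)+\tau\operatorname{rad}(E)$$
(Liaw et al., 2017). If $E$ is the image of the unit ball under $Q^{1/2}$, both width and radius are at most $\sqrt{\operatorname{tr}Q}$. The supremum then has second moment $\lesssim\operatorname{tr}Q$. The case of a trace-class $Q$ on $\ell^2$ follows by truncation and monotone convergence.
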